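# A Dimension-Free Expansion for the Generalized Dirichlet Process with Real Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Dirichlet process is a normalized subordinator indexed by a finite measure $\alpha$ and a number $\gamma>0$. Its finite-dimensional distributions are known explicitly for integer $\gamma$. We determine them for every real $\gamma>0$. Each density is a Dirichlet density times a series of terminating Lauricella functions, whose $m$th term is $O(e^{-c\sqrt m})$ for every $c<2\sqrt\pi$, uniformly over partitions of all sizes. For non-integer $\gamma$, the constant $2\sqrt\pi$ is optimal for this series, and no polynomial approximation converges geometrically on the closed simplex. We also obtain sharp bounds relative to the Dirichlet process. For non-atomic $\alpha$, the expansion carries over to posterior and predictive distributions, with error bounds that do not depend on the sample. Under a positivity and a summability condition, the method applies to an infinite-dimensional class of Lévy measures and yields explicit additive families on the simplex.

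**AMS Mathematics Subject Classifications:** 62F15, 60G57, 33C65.

**Key words:** Bayesian nonparametrics, Dirichlet process, Laguerre polynomials, Lauricella functions, predictive distributions, Thorin measure.

## 1. Introduction

The Dirichlet process of Ferguson (1973) is a gamma process divided by its total mass. Other subordinators can be normalized in the same way (Kingman, 1975), and the resulting priors belong to the class of normalized random measures with independent increments (normalized RMI) of Regazzini et al. (2003). Few of them have explicit finite-dimensional distributions.

Let $\alpha$ be a finite measure on $\mathbb R$ with total mass $a>0$. Let $\xi$ be the driftless subordinator with Lévy measure

$$\nu(dv)=\frac{g(v)}{v}\,dv,\qquad g(v)=\frac{1-e^{-\gamma v}}{e^{v}-1},\qquad \gamma>0. \tag{1}$$

The random probability measure given by $\tilde P(-\infty,x]=\xi_{\alpha(-\infty,x]}/\xi_a$ is the *generalized Dirichlet process* with parameter $(\alpha,\gamma)$. The Dirichlet process is the case $\gamma=1$.

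Lijoi et al. (2005, Proposition 1) found the finite-dimensional densities of $\tilde P$ for integer $\gamma$. They expressed them as integrals of products of confluent Lauricella functions, and noted that these can be rewritten as multiple power series. Their argument uses the fact that $\xi$ is then a sum of $\gamma$ independent gamma processes. For other values of $\gamma$, the function $g$ has poles on the imaginary axis. It is therefore not completely monotone, and $\xi_t$ is not even a generalized gamma convolution in the sense of Bondesson (1992).

Later work has dealt mainly with the sampling structure of $\tilde P$; see Favaro, Prünster and Walker (2011). Predictive and posterior distributions for real $\gamma$ are available as integrals over a latent variable (Pitman, 2003; James et al., 2009; Lau, 2013). Favaro, Hadjicharalambous and Prünster (2011) study normalized infinitely divisible vectors in general, and James (2010) obtains finite-dimensional distributions for certain generalized gamma convolution subordinators. To our knowledge, explicit finite-dimensional densities of $\tilde P$ have not been given for non-integer $\gamma$. The survey of Lijoi et al. (2026, Section 2.3) lists the example of Lijoi et al. (2005) among the very few known additive families on the simplex, and poses the problem of finding further cases or a broad class.

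Here we remove the restriction on $\gamma$. We replace the integral by a series of polynomials and bound its terms independently of the dimension. Two observations make this possible. First, for every $\gamma>0$, the function $g$ is the Laplace transform of a *positive* measure on a complex half-plane. Second, this positivity allows the decay of the Laguerre coefficients of $g$ to be transferred to the density of the whole process.

Several ingredients are borrowed. Changes of measure between gamma-like subordinators are studied by Tsilevich et al. (2001) and von Renesse et al. (2008). Real Thorin measures are used to link normalized RMI with Dirichlet means in James et al. (2005). Laguerre expansions of gamma convolutions go back at least to Kotz et al. (1967); see also Laverny et al. (2021). The rate $e^{-2\sqrt{\pi r}}$ for differences of zeta values appears in Flajolet and Vepstas (2008), and the link between such rates and analyticity inside a parabola in Szász and Yeardley (1958).

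Section 2 gives the finite-dimensional distributions, sharp bounds for them, and the optimality statements. Section 3 treats posterior and predictive distributions for non-atomic $\alpha$. Section 4 extends the expansion to other Lévy measures. All proofs are in Appendix A.

## 2. Finite-Dimensional Distributions

Write $\theta=\gamma a$, $|\boldsymbol x|=\sum_j x_j$ and $(x)_q=x(x+1)\cdots(x+q-1)$. Let $B_1,\dots,B_n$ be a measurable partition of $\mathbb R$ with $\alpha_j=\alpha(B_j)>0$, and put $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$. The closed simplex is $\Delta_{n-1}=\{\boldsymbol\sigma\in[0,1]^n:|\boldsymbol\sigma|=1\}$. Densities refer to Lebesgue measure in the first $n-1$ coordinates, and $\mathrm{Dir}(\cdot\,;\boldsymbol\beta)$ is the Dirichlet density.

For $s>0$ and integers $r\ge0$, set

$$H(s)=\sum_{j\ge1}\left\{j^{-s}-(j+\gamma)^{-s}\right\},\qquad b_r=\gamma+\sum_{l=1}^r(-1)^l\binom rl H(l). \tag{2}$$

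For integer $\gamma$, this gives $b_r=\sum_{j=1}^\gamma(1-1/j)^r$. Define polynomials $d_m(t)$ by

$$D(w)=\exp\Big\{\sum_{r\ge1}\frac{b_r}{r}w^r\Big\},\qquad D(w)^t=\sum_{m\ge0}d_m(t)\,w^m. \tag{3}$$

Equivalently, $d_0=1$ and $m\,d_m(t)=t\sum_{r=1}^m b_r\,d_{m-r}(t)$. For a vector $\boldsymbol m$ of non-negative integers, the first Lauricella function

$$F_A^{(n)}(\theta,-\boldsymbol m;\boldsymbol\beta;\boldsymbol\sigma)=\sum_{\boldsymbol 0\le\boldsymbol q\le\boldsymbol m}(\theta)_{|\boldsymbol q|}\prod_{j=1}^n\binom{m_j}{q_j}\frac{(-\sigma_j)^{q_j}}{(\beta_j)_{q_j}}$$

is a polynomial in $\boldsymbol\sigma$. The main result is the following.

**PROPOSITION 1.** *Let $\tilde P$ be a generalized Dirichlet process with parameter $(\alpha,\gamma)$, where $\gamma>0$ is real. Then $(\tilde P(B_1),\dots,\tilde P(B_n))$ has density*

$$f(\boldsymbol\sigma)=\mathrm{Dir}(\boldsymbol\sigma;\gamma\boldsymbol\alpha)\,R(\boldsymbol\sigma),\qquad R(\boldsymbol\sigma)=\sum_{m\ge0}Q_m(\boldsymbol\sigma), \tag{4}$$

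*where*

$$Q_m(\boldsymbol\sigma)=\sum_{|\boldsymbol m|=m}d_{m_1}(\alpha_1)\cdots d_{m_n}(\alpha_n)\,F_A^{(n)}(\theta,-\boldsymbol m;\gamma\boldsymbol\alpha;\boldsymbol\sigma). \tag{5}$$

*For each $0<c<2\sqrt\pi$ there is a constant $K$, depending only on $a$, $\gamma$ and $c$, such that*

$$|Q_m(\boldsymbol\sigma)|\le K e^{-c\sqrt m} \tag{6}$$

*for all $m$, all $n$, all partitions and all $\boldsymbol\sigma\in\Delta_{n-1}$. If $\gamma\ge2$ is an integer and $1<\rho<\gamma/(\gamma-1)$, then, with the same uniformity,*

$$|Q_m(\boldsymbol\sigma)|\le 2^\theta\rho^{-m}\prod_{j=1}^\gamma\{1-\rho(1-1/j)\}^{-a}. \tag{7}$$

The first terms are $Q_0=1$, $Q_1=0$ and

$$Q_2(\boldsymbol\sigma)=\frac a2\Big(b_2-\frac{b_1^2}{\gamma}\Big)\Big\{(\theta+1)\sum_{j=1}^n\frac{\sigma_j^2}{\gamma\alpha_j+1}-1\Big\}.$$

*Remark.* The proof also gives the integral form

$$R(\boldsymbol\sigma)=\frac{\Gamma(1+\gamma)^a}{\Gamma(\theta)}\int_0^\infty v^{\theta-1}\prod_{j=1}^n\Phi_{\alpha_j}(v\sigma_j)\,dv,\qquad \Phi_t(x)=\mathrm E[e^{-xM_t}]. \tag{8}$$

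Here $M_t$ is the mean of a Dirichlet process on $\mathbb C$ with parameter $tU$, and $U$ is the measure of Lemma A1. For integer $\gamma$ one has $U=\delta_1+\dots+\delta_\gamma$, so that

$$\Phi_t(x)=e^{-\gamma x}\,\Phi_2^{(\gamma-1)}(t,\dots,t;\gamma t;x,2x,\dots,(\gamma-1)x),$$

where $\Phi_2$ is the confluent Lauricella function. In that case (8) is Proposition 1 of Lijoi et al. (2005).

The next result bounds $R$ from both sides. In particular, it turns (6) into a bound on the relative error of truncation. Put

$$\Lambda_0=\Gamma(1+\gamma)^a\Big(\frac2{1+\gamma}\Big)^{\theta},\qquad \Lambda_1=\Gamma(1+\gamma)^a\,\frac{H(\theta)}{\gamma}.$$

**PROPOSITION 2.** *If $\gamma\ge1$, then $\Lambda_0\le R\le\Lambda_1$. If $\gamma\le1$, then $\Lambda_1\le R\le\Lambda_0$. The same bounds hold for the density of the law of $\tilde P$ with respect to the law of the Dirichlet process with parameter $\gamma\alpha$. Neither constant can be improved uniformly over all $n$ and all $\boldsymbol\alpha$ with $|\boldsymbol\alpha|=a$.*

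For integer $\gamma$, formula (8) reads $R(\boldsymbol\sigma)=(\gamma!)^a\,\mathrm E[(\sum_j\sigma_jM_{\alpha_j})^{-\theta}]$, with independent variables $M_{\alpha_j}\in[1,\gamma]$. Hence $R$ is analytic on a neighbourhood of the closed simplex. This fails for every other $\gamma$, so the gap between (6) and (7) is genuine.

**PROPOSITION 3.** *Suppose that $\gamma$ is not an integer.*

(i) *If $c>2\sqrt\pi$, there is no $K$ for which (6) holds for $n=2$ and all $\boldsymbol\alpha$ with $|\boldsymbol\alpha|=a$.*

(ii) *For every partition with $n\ge2$, the function $s\mapsto R(s,1-s,0,\dots,0)$ is infinitely differentiable from the right at $0$, and its Taylor series there has radius of convergence zero. Consequently, there are no polynomials $T_m$ of degree at most $m$ with $\sup_{\Delta_{n-1}}|R-T_m|=O(\rho^{-m})$ for some $\rho>1$.*

Part (i) concerns the particular series (4), while part (ii) applies to every polynomial approximation.

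## 3. Posterior and Predictive Distributions

Let $\alpha$ be non-atomic, and let $X_1,X_2,\dots$ be conditionally i.i.d. given $\tilde P$, with distribution $\tilde P$. Suppose that $\boldsymbol X=(X_1,\dots,X_N)$ contains the distinct values $X_1^*,\dots,X_k^*$, with frequencies $\boldsymbol N=(N_1,\dots,N_k)$. Write $\boldsymbol N^+=(N_1,\dots,N_k,1)$, and let $\boldsymbol N_l^+$ be $\boldsymbol N$ with $N_l$ increased by one. Put

$$A_j=\gamma\alpha_j+\sum_{l:X_l^*\in B_j}N_l.$$

Define coefficients $c_j(q,m)$ by the identity of power series

$$\sum_{0\le q\le m}c_j(q,m)u^qw^m=D(w+uw)^{\alpha_j}\prod_{l:X_l^*\in B_j}\Big\{1+\frac1\gamma\sum_{1\le q\le r}\frac{(N_l)_q}{q!}\binom{r-1}{q-1}b_r\,u^qw^r\Big\}, \tag{9}$$

and set

$$Q_m^{\boldsymbol X}(\boldsymbol\sigma)=\sum_{|\boldsymbol m|=m}\ \sum_{\boldsymbol0\le\boldsymbol q\le\boldsymbol m}(\theta)_{|\boldsymbol q|}\prod_{j=1}^n\frac{c_j(q_j,m_j)(-\sigma_j)^{q_j}}{(A_j)_{q_j}}. \tag{10}$$

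With no observations, $c_j(q,m)=\binom mq d_m(\alpha_j)$ and (10) reduces to (5). Let $W_m(\boldsymbol N)$ be the value of (10) for the trivial partition, that is, for $n=1$ and $\sigma_1=1$. Put $W(\boldsymbol N)=\sum_mW_m(\boldsymbol N)$.

**PROPOSITION 4.** *Let $\gamma>0$ be real and $\alpha$ non-atomic. Given $\boldsymbol X$, the vector $(\tilde P(B_1),\dots,\tilde P(B_n))$ has density*

$$\frac{\mathrm{Dir}(\boldsymbol\sigma;A_1,\dots,A_n)}{W(\boldsymbol N)}\sum_{m\ge0}Q_m^{\boldsymbol X}(\boldsymbol\sigma), \tag{11}$$

*and*

$$\mathbb P(X_{N+1}\in\cdot\mid\boldsymbol X)=\frac{W(\boldsymbol N^+)}{W(\boldsymbol N)}\,\frac{\gamma\alpha(\cdot)}{\theta+N}+\sum_{l=1}^k\frac{W(\boldsymbol N_l^+)}{W(\boldsymbol N)}\,\frac{N_l\,\delta_{X_l^*}(\cdot)}{\theta+N}. \tag{12}$$

*For every sample, $Q_m^{\boldsymbol X}$ and $W_m(\boldsymbol N)$ satisfy (6), and (7) when $\gamma\ge2$ is an integer, with the same constants. Both $\sum_mQ_m^{\boldsymbol X}$ and $W(\boldsymbol N)$ lie between $\Lambda_0$ and $\Lambda_1$.*

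*Remark.* For fixed $(a,\gamma)$, truncation at order $M=O(\log^2(1/\varepsilon))$ gives relative error at most $\varepsilon$ in (4), (11) and (12), whatever the partition and the sample. Given $b_1,\dots,b_M$, each truncated series is evaluated by multiplying $O(n+k)$ polynomials in $(u,w)$ to order $M$. This takes $O((n+k)M^4)$ exact arithmetic operations. By comparison, the predictive weights in Lijoi et al. (2005, Proposition 3) involve sums of $\gamma^k$ Lauricella functions.

## 4. Additive Families on the Simplex

A family of distributions on simplices, indexed by $\boldsymbol\alpha$, is *additive* if adding coordinates corresponds to adding the matching parameters. Every normalized subordinator gives such a family, so the difficulty lies in making the densities explicit. The expansion above uses only the following property of $g$.

**(H)** There is a finite positive measure $U$ on $\{\zeta\in\mathbb C:\operatorname{Re}\zeta>1/2\}$, of total mass $\gamma>0$, such that

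$$g(v)=\int e^{-\zeta v}\,U(d\zeta)$$

is real and non-negative for $v\ge0$, and the numbers $b_r=\int(1-1/\zeta)^r\,U(d\zeta)$ satisfy $\sum_r|b_r|<\infty$.

Call a non-negative sequence $\omega$ *admissible* if $\omega(r)/r$ is non-increasing for $r\ge1$ and tends to zero, and if

$$\sum_r e^{-\omega(r)}<\infty,\qquad \sum_r|b_r|e^{\omega(r)}<\infty.$$

**PROPOSITION 5.** *Let $g$ satisfy* (H) *and let $\omega$ be admissible. Let $\tilde P$ be the normalized RMI with Lévy measure $g(v)\,dv/v$ and parameter measure $\alpha$. With the $b_r$ of* (H)*, formulas (4) and (5) hold. If $\alpha$ is non-atomic, so do (11) and (12). The terms of all these series are bounded by $Ke^{-\omega(m)}$, where $K$ depends only on $a$, $U$ and $\omega$.*

*In particular, one may take $g(v)=\gamma e^{-v}\varphi(v)$ and $\omega(r)=s\log(1+r)$, where $s>1$ and $\varphi$ is any non-negative characteristic function of a law with finite absolute moment of order $2s+2$.*

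Normalization is unaffected by rescaling. The class therefore also covers every driftless generalized gamma convolution whose Thorin measure is finite and has compact support in $(0,\infty)$. It contains non-monotone examples too, such as $g(v)=e^{-v}\cos^2v$. It does not cover Lévy densities more singular than $1/v$ at the origin.

Truncating the series preserves additivity exactly, which gives approximating priors with finite closed-form densities.

**COROLLARY 6.** *Under the assumptions of Proposition 5, there are constants $M_0$ and $K'$, depending only on $a$, $U$ and $\omega$, with the following property. For $M\ge M_0$, the functions*

$$\mathrm{Dir}(\boldsymbol\sigma;\gamma\boldsymbol\alpha)\sum_{m=0}^MQ_m(\boldsymbol\sigma),\qquad |\boldsymbol\alpha|=a,$$

*form an additive family of probability densities. They are the finite-dimensional densities of a random probability measure whose law has a density with respect to that of $\tilde P$. This density differs from $1$ by at most $K'\sum_{m>M}e^{-\omega(m)}$.*

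## Appendix A

We work under (H); Lemma A1 shows that this includes (1). The letter $C$ denotes constants that may change from line to line, and $\mathrm{PD}(\theta)$ is the Poisson–Dirichlet law.

Put $y=y(\zeta)=1-1/\zeta$ and $\kappa=g/\gamma$. The condition $\operatorname{Re}\zeta>1/2$ is equivalent to $|y|<1$. For $l\ge1$,

$$\int\zeta^{-l}\,dU=\frac1{\Gamma(l)}\int_0^\infty v^{l-1}g(v)\,dv,$$

so the $b_r$ are real.

Define $L_r$ by $\sum_rL_r(x)z^r=\exp\{-xz/(1-z)\}$. Then $L_0=1$ and $L_r(x)=-(x/r)L^{(1)}_{r-1}(x)$ for $r\ge1$. The classical bound $|L^{(1)}_{r-1}(x)|\le re^{x/2}$ for $x\ge0$ (Abramowitz and Stegun, 1964, 22.14.13) gives

$$|L_r(x)|\le xe^{x/2},\qquad r\ge1,\ x\ge0. \tag{A1}$$

For $|w|\le1$ and $x\ge0$, set

$$\kappa_w(x)=\frac1\gamma\int\exp\Big\{-\frac{x}{1-wy}\Big\}\,dU=\frac{e^{-x}}\gamma\sum_{r\ge0}b_rw^rL_r(x). \tag{A2}$$

The second equality follows by termwise integration for $|w|<1$, and by continuity for $|w|=1$. Note that $\kappa_1=\kappa$. Since $U$ is positive and $\operatorname{Re}\{1/(1-wy)\}>1/2$, the first expression gives the first bound below. The second expression and (A1) give the other:

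$$|\kappa_w(x)|\le e^{-x/2},\qquad|\kappa_w(x)-1|\le Cx. \tag{A3}$$

Frullani's integral, applied to the generating function, shows that $\int_0^\infty e^{-v}L_r(v)\,dv/v=-1/r$ for $r\ge1$. Hence

$$\int_0^\infty\{\gamma e^{-v}-g(v)\}\,\frac{dv}v=\log D(1), \tag{A4}$$

and the integral converges absolutely by (A1).

For a non-negative sequence $p=(p_i)$ with sum one, define

$$h(p;w)=\frac{D(w)^a}{\Gamma(\theta)}\int_0^\infty v^{\theta-1}\prod_i\kappa_w(vp_i)\,dv,\qquad h(p)=h(p;1). \tag{A5}$$

By (A3), the product converges uniformly in $|w|\le1$ and has modulus at most $e^{-v/2}$. Thus $h(p;\cdot)$ is analytic in the open unit disc and continuous on its closure. Denote its Taylor coefficients, which are real, by $h_m(p)$. By (A3) again, $\kappa(x)\ge e^{-Cx}$ for small $x$. Since the integrand defining $h(p)$ is non-negative, it follows that $\inf_ph(p)>0$.

**LEMMA A1.** *For every $\gamma>0$, the function $g$ in (1) satisfies* (H)*, with $b_r$ given by (2) and with a measure $U$ having all absolute moments finite. Moreover, $D(1)=\Gamma(1+\gamma)$, and $\omega(r)=c\sqrt r$ is admissible for $0<c<2\sqrt\pi$.*

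*Proof.* Let $\tau=\gamma-\lfloor\gamma\rfloor$ and $x_0=\lfloor\gamma\rfloor+(1+\tau)/2$, so that $x_0>1/2$. Then

$$g(v)=\sum_{j=1}^{\lfloor\gamma\rfloor}e^{-jv}+e^{-x_0v}\,\frac{\sinh(\tau v/2)}{\sinh(v/2)}.$$

If $\tau=0$, take $U=\sum_{j\le\gamma}\delta_j$. If $\tau>0$, put

$$\psi(s)=\frac{\sin\pi\tau}{\cosh2\pi s+\cos\pi\tau}.$$

This function is even, positive on $\mathbb R$, and periodic with period $i$. Its poles in $0<\operatorname{Im}s<1$ are $i(1\pm\tau)/2$, with residues $\mp1/(2\pi i)$. Integration around this strip gives

$$\int_{\mathbb R}e^{ivs}\psi(s)\,ds=\frac{\sinh(\tau v/2)}{\sinh(v/2)}.$$

So we may take for $U$ the sum of $\sum_{j\le\lfloor\gamma\rfloor}\delta_j$ and the image of $\psi(s)\,ds$ under $s\mapsto x_0+is$. Its mass is $g(0)=\gamma$, and its tails are exponential.

From $g(v)=\sum_{j\ge1}(e^{-jv}-e^{-(j+\gamma)v})$ we obtain

$$\frac1{\Gamma(s)}\int_0^\infty v^{s-1}g(v)\,dv=H(s),\qquad s>0. \tag{A6}$$

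The binomial theorem now gives (2).

The atoms of $U$ contribute geometrically small terms to $b_r$. The remaining contribution is $2\operatorname{Re}\int_0^\infty y(x_0+is)^r\psi(s)\,ds$. In the sector $-\pi/4\le\arg s\le0$, the function $\psi$ has no poles, $|\psi(s)|\le Ce^{-2\pi\operatorname{Re}s}$, and $|y(x_0+is)|<1$. We may therefore move the contour to $s=(1-i)x$, $x>0$, on which $\zeta=x_0+(1+i)x$.

Let $\ell=x_0^2/(2x_0-1)\ge1$. On the new contour,

$$|y|^2=1-\frac{2(x+x_0-1/2)}{2x^2+2x_0x+x_0^2}\le1-\frac1{x+\ell}.$$

For $0<\lambda<2\pi$ we have $r/\{2(x+\ell)\}+\lambda(x+\ell)\ge\sqrt{2\lambda r}$. The contribution is thus bounded in modulus by

$$C\int_0^\infty\exp\Big\{-\frac r{2(x+\ell)}-2\pi x\Big\}\,dx\le\frac{Ce^{\lambda\ell}}{2\pi-\lambda}\,e^{-\sqrt{2\lambda r}}.$$

Taking $\lambda$ close to $2\pi$ proves the summability in (H) and the admissibility of $\omega$. Finally, the left side of (A4) is Malmstén's integral for $\log\Gamma(1+\gamma)$. □

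**LEMMA A2.** *Let $p\sim\mathrm{PD}(\theta)$, and let $Y_i$ be i.i.d. with law $\alpha/a$, independent of $p$. Thus $P=\sum_ip_i\delta_{Y_i}$ is a Dirichlet process with parameter $\gamma\alpha$. Then $\mathrm E[F(\tilde P)]=\mathrm E[F(P)h(p)]$ for every bounded measurable $F$.*

*Proof.* The points of a Poisson process with intensity $\mu(dv)=\theta e^{-v}dv/v$ can be written as $J_i=Vp_i$, where $V\sim\mathrm{Gamma}(\theta,1)$ is independent of $p$.

Put $G(v)=e^v\kappa(v)$. By (A4), $G-1$ is $\mu$-integrable, with integral $-a\log D(1)$. Campbell's formula states that $\mathrm E\prod_i\phi(J_i)=\exp\int(\phi-1)\,d\mu$ whenever $\phi-1$ is $\mu$-integrable. Comparing generating functionals shows that weighting by $D(1)^a\prod_iG(J_i)$ produces a Poisson process with intensity $G\mu=a\nu$. Under this weighting, $P$ has the law of $\tilde P$. Integrating the weight over $V$ gives $h(p)$. □

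The next lemma is the source of all the uniform bounds.

**LEMMA A3.** *If $\omega$ is admissible, then $\sup_p|h_m(p)|\le Ke^{-\omega(m)}$, where $K$ depends only on $a$, $U$ and $\omega$. Moreover, $h=\sum_mh_m$.*

*Proof.* Fix $m\ge1$ and put $\rho=e^{\omega(m)/m}$. Then $\rho^r\le e^{\omega(r)}$ for $1\le r\le m$.

Let $\bar\kappa_w$ and $\bar D$ be obtained by keeping only the terms $r\le m$ in the series in (A2) and in the exponent in (3). For $|w|\le\rho$, compare $\bar\kappa_w$ with $\kappa_{w/\rho}$. By (A1),

$$|\bar\kappa_w(x)-\kappa_{w/\rho}(x)|\le\varepsilon_m\,xe^{-x/2},\qquad \varepsilon_m=\frac1\gamma\Big\{\sum_{r=1}^m|b_r|(\rho^r-1)+\sum_{r>m}|b_r|\Big\}.$$

As $m\to\infty$ we have $\rho\to1$, so $\varepsilon_m\to0$ by dominated convergence. Once $\varepsilon_m\le1/4$, (A3) gives, for all $|w|\le\rho$,

$$|\bar\kappa_w(x)|\le e^{-x/2}(1+x/4)\le e^{-x/4},\qquad|\bar\kappa_w(x)-1|\le Cx.$$

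Define $\bar h(p;w)$ by (A5), with $\bar\kappa_w$ and $\bar D$ in place of $\kappa_w$ and $D$. It is analytic in $|w|<\rho$, and for every $p$ it is bounded there by

$$K_0=4^\theta\exp\Big\{a\sum_{r\ge1}\frac{|b_r|e^{\omega(r)}}r\Big\}.$$

The Taylor coefficients of $\bar h(p;\cdot)$ and $h(p;\cdot)$ agree up to order $m$. Indeed, this holds for each factor, and hence for finite products. By Cauchy's formula it passes to the uniformly convergent infinite product and to the dominated integral. Cauchy's inequality now yields

$$|h_m(p)|\le K_0\rho^{-m}=K_0e^{-\omega(m)}.$$

For the finitely many remaining $m$, use $|h_m(p)|\le\sup_{|w|\le1}|h(p;w)|\le K_0$. The last assertion follows from Abel's theorem. □

We next compute conditional expectations of $h_m$. For each $j$, take the points of a Poisson process with intensity $\gamma\alpha_je^{-v}dv/v$. Add one $\mathrm{Gamma}(N_l,1)$ variable for each $X_l^*\in B_j$. All these objects are independent, and the empty sample is allowed.

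Let $T_j$ be the sum of the numbers attached to $B_j$, and let $p^{(j)}$ be the sequence obtained by dividing them by $T_j$. By beta–gamma algebra, $T_j\sim\mathrm{Gamma}(A_j,1)$, and $T_1,\dots,T_n,p^{(1)},\dots,p^{(n)}$ are independent. For $\boldsymbol\sigma\in\Delta_{n-1}$, let $\boldsymbol\sigma\circ p$ be the sequence of all the numbers $\sigma_jp_i^{(j)}$.

**LEMMA A4.** *For every $\boldsymbol\sigma\in\Delta_{n-1}$, $\ \mathrm E[h_m(\boldsymbol\sigma\circ p)]=Q_m^{\boldsymbol X}(\boldsymbol\sigma)$.*

*Proof.* Let $|w|<1/2$ and put $\chi(\zeta)=wy/(1-wy)$. Then $|\chi|\le|w|/(1-|w|)<1$. Attach to the weights independent marks $Z_{j,i}$ with law $U/\gamma$, and set $S_j=\sum_ip_i^{(j)}\chi(Z_{j,i})$.

Since $1/(1-wy)=1+\chi$, the product in (A5) is the expectation, over the marks, of $\exp\{-v(1+\sum_j\sigma_jS_j)\}$. Integrating over $v$ and expanding, we get

$$\begin{aligned}\mathrm E[h(\boldsymbol\sigma\circ p;w)]&=D(w)^a\,\mathrm E\Big[\Big(1+\sum_j\sigma_jS_j\Big)^{-\theta}\Big]\\&=\sum_{\boldsymbol q}(\theta)_{|\boldsymbol q|}\prod_j(-\sigma_j)^{q_j}\,\frac{D(w)^{\alpha_j}\,\mathrm E[S_j^{q_j}]}{q_j!}.\end{aligned} \tag{A7}$$

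The series converges locally uniformly in $w$.

For $|u|\le1$, compute $\mathrm E[e^{uT_jS_j}]$ in two ways, first by the independence of $T_j$ and $S_j$, and then by Campbell's formula. This gives

$$\sum_q(A_j)_q\,\mathrm E[S_j^q]\frac{u^q}{q!}=\exp\Big\{-\alpha_j\int\log(1-u\chi)\,dU\Big\}\prod_{l:X_l^*\in B_j}\frac1\gamma\int(1-u\chi)^{-N_l}\,dU.$$

Now $1-u\chi=\{1-(w+uw)y\}/(1-wy)$, and $\log D(z)=-\int\log(1-zy)\,dU$ for $|z|<1$. The exponential therefore equals $D(w+uw)^{\alpha_j}/D(w)^{\alpha_j}$. Also,

$$\int\chi^q\,dU=\sum_{r\ge q}\binom{r-1}{q-1}b_rw^r,\qquad q\ge1.$$

Comparison with (9) shows that

$$\frac{D(w)^{\alpha_j}\,\mathrm E[S_j^q]}{q!}=\frac1{(A_j)_q}\sum_{m\ge q}c_j(q,m)w^m.$$

Insert this in (A7) and take the coefficient of $w^m$. □

*Proof (of Proposition 1).* Split the gamma process underlying Lemma A2 according to the sets $B_j$. This gives the construction preceding Lemma A4, with the empty sample. The vector $\boldsymbol\sigma=(P(B_j))_j$ has density $\mathrm{Dir}(\cdot\,;\gamma\boldsymbol\alpha)$ and is independent of the $p^{(j)}$. The weights of $P$ are $\boldsymbol\sigma\circ p$.

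By Lemma A2, (4) holds with $R(\boldsymbol\sigma)=\mathrm E[h(\boldsymbol\sigma\circ p)]$. Lemmas A1, A3 and A4 then give the series (5) and the bound (6).

Let $\gamma\ge2$ be an integer. Then $y\in[0,1-1/\gamma]$ on the support of $U$. Thus the integral in (A2) is analytic in $w$ and satisfies (A3) on the larger disc $|w|\le\rho$. On this disc,

$$|h(p;w)|\le2^\theta\prod_{j=1}^\gamma\{1-\rho(1-1/j)\}^{-a}.$$

Cauchy's inequality and Lemma A4 give (7).

Finally, let $p\sim\mathrm{PD}(\gamma t)$ and let $Z_i$ be i.i.d. marks with law $U/\gamma$. Then $M_t$ has the law of $\sum_ip_iZ_i$, so $\Phi_t(x)=\mathrm E\prod_i\kappa(xp_i)$. Taking expectations in (A5) at $w=1$ proves (8). □

*Proof (of Proposition 2).* We have

$$\kappa(v)=e^{-(1+\gamma)v/2}\,\frac{\sinh(\gamma v/2)}{\gamma\sinh(v/2)}.$$

Hence $\log\kappa(0)=0$ and $(\log\kappa)'(0)=-(1+\gamma)/2$. With $\eta(x)=x/\sinh x$,

$$(\log\kappa)''(v)=v^{-2}\{\eta(v/2)^2-\eta(\gamma v/2)^2\}.$$

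Since $\eta$ is decreasing, $\log\kappa$ is convex for $\gamma\ge1$ and concave for $\gamma\le1$. In the first case,

$$-(1+\gamma)vp_i/2\le\log\kappa(vp_i)\le p_i\log\kappa(v),$$

and in the second case the inequalities are reversed. Sum over $i$ and use (A5) and (A6). It follows that $h(p)$ lies between $\Lambda_0$ and $\Lambda_1$, in the stated order. Both $R$ and the density of the law of $\tilde P$ are averages of $h$, so they satisfy the same bounds.

For sharpness, first take $\sigma_j=1/n$ for all $j$. Every weight is then at most $1/n$, and $(\log\kappa)''$ is bounded. Hence

$$\Big|\sum_i\log\kappa(vp_i)+\frac{(1+\gamma)v}2\Big|\le\frac{Cv^2}n,$$

and $R\to\Lambda_0$ as $n\to\infty$ by dominated convergence.

Next take $n=2$ and $\boldsymbol\sigma=(1,0)$, and let $\alpha_1\to0$. The largest weight of a $\mathrm{PD}(\gamma\alpha_1)$ sequence tends to one in probability. By (A3), the product in (A5) tends to $\kappa(v)$ in probability, so $R\to\Lambda_1$. Since $R$ is continuous, these values are also approached at interior points. □

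*Proof (of Proposition 3).* In both parts we contradict the fact that $g$ has a pole at $2\pi i$ when $\gamma$ is not an integer.

(i) Suppose that (6) holds for some $c>2\sqrt\pi$ and all $\boldsymbol\alpha=(t,a-t)$. Markov's inequality states that a polynomial $T$ of degree at most $m$ satisfies $\sup_{[0,1]}|T'|\le2m^2\sup_{[0,1]}|T|$. Therefore

$$e_m(t)=\frac d{ds}Q_m(s,1-s)\Big|_{s=0}$$

satisfies $|e_m(t)|\le2m^2Ke^{-c\sqrt m}$.

Write $c_{j,q}(w)=\sum_mc_j(q,m)w^m$ and $b(w)=\sum_{r\ge1}b_rw^r$. Only the terms of (10) with $q_1\le1$ contribute to $e_m(t)$. They give

$$\sum_me_m(t)w^m=-\sum_q\frac{(-1)^q(\theta)_q\,c_{2,q}(w)}{(\theta-\gamma t)_q}\Big\{q\,c_{1,0}(w)+(\theta+q)\frac{c_{1,1}(w)}{\gamma t}\Big\}.$$

Here $c_{1,0}=D(w)^t$ and $c_{1,1}=tD(w)^tb(w)$. Let $t\to0$ in each coefficient of $w$. Then $c_{2,q}\to c_q$, where $\sum_qc_qu^q=D(w+uw)^a$. Evaluating this series and its derivative at $u=-1$ gives $\sum_q(-1)^qc_q=1$ and $\sum_q(-1)^qq\,c_q=-ab_1w$. Hence

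$$\sum_me_m(0+)w^m=ab_1w-a\,b(w)\Big(1-\frac{b_1}\gamma w\Big).$$

Fix $c'\in(2\sqrt\pi,c)$. We have shown that $b_m-(b_1/\gamma)b_{m-1}=O(e^{-c'\sqrt m})$. Since $|y|<1$, we have $|b_1|<\gamma$. Solving the recursion and using $\sqrt m\le\sqrt r+\sqrt{m-r}$ gives $b_m=O(e^{-c'\sqrt m})$.

Choose $s\in(\sqrt\pi,c'/2)$. For complex $v$ and $0<\varrho<1$,

$$\max_{|z|=\varrho}\operatorname{Re}\frac{-vz}{1-z}=\frac{\varrho|v|-\varrho^2\operatorname{Re}v}{1-\varrho^2}\le\frac{\varrho(|v|-\operatorname{Re}v)}{1-\varrho^2}+\frac{|v|}2.$$

Take $\varrho=e^{-s/\sqrt r}$, so that $\varrho/(1-\varrho^2)\le\sqrt r/(2s)$. Cauchy's inequality gives

$$|L_r(v)|\le e^{2s\sqrt r+|v|/2}\quad\text{on}\quad\Omega=\{v:|v|-\operatorname{Re}v<2s^2\}.$$

Thus $e^{-v}\sum_rb_rL_r(v)$ is analytic on the convex open set $\Omega$. By (A2), it equals $g$ on $(0,\infty)$. But $2\pi i\in\Omega$, a contradiction.

(ii) Put $M=M_{\alpha_1}$ and

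$$\Psi(\epsilon)=\int_0^\infty v^{\theta-1}\Phi_{\alpha_1}(\epsilon v)\Phi_{\alpha_2}(v)\,dv,\qquad\epsilon\ge0.$$

By (8), with $s=\epsilon/(1+\epsilon)$, the function $R(s,1-s,0,\dots,0)$ is a positive constant times $(1+\epsilon)^\theta\Psi(\epsilon)$. It therefore suffices to study $\Psi$.

For $x\ge0$ we have $|\Phi_{\alpha_1}^{(q)}(x)|\le\mathrm E|M|^q<\infty$ and $0\le\Phi_{\alpha_2}(x)\le e^{-x/2}$. So $\Psi$ is smooth on $[0,\infty)$, and

$$\Psi^{(q)}(0)=(-1)^q\,\mathrm E[M^q]\int_0^\infty v^{\theta+q-1}\Phi_{\alpha_2}(v)\,dv.$$

Let $\lambda=\max\{1,(1+\gamma)/2\}$. Then $\kappa(v)\ge e^{-\lambda v}$. For $\gamma\ge1$ this follows from the convexity of $\log\kappa$, and for $\gamma<1$ from $1-e^{-\gamma v}\ge\gamma(1-e^{-v})$. Hence $\Phi_{\alpha_2}(v)\ge e^{-\lambda v}$, and the last integral is at least $\Gamma(\theta+q)\lambda^{-\theta-q}$.

Suppose that the Taylor series of $\Psi$ has a positive radius of convergence. Then $|\mathrm E[M^q]|\le C^q$ for $q\ge1$. If $T\sim\mathrm{Gamma}(\gamma\alpha_1,1)$ is independent of $M$, then $TM$ is a marked Poisson sum with all absolute moments finite. Its moment–cumulant relation is the formal identity

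$$\sum_{q\ge0}(\gamma\alpha_1)_q\,\mathrm E[M^q]\frac{u^q}{q!}=\exp\Big\{\alpha_1\sum_{q\ge1}\frac{u^q}q\int\zeta^q\,dU\Big\}.$$

The left side has a positive radius of convergence, and hence so does its logarithm. Therefore $|g^{(q)}(0)|=|\int\zeta^q\,dU|\le C^q$ for $q\ge1$. This makes $g$ entire, a contradiction.

The last assertion follows from Bernstein's theorem: a function that can be approximated uniformly on $[0,1]$ by polynomials at a geometric rate is analytic on a neighbourhood of $[0,1]$. □

*Proof (of Proposition 4).* Since $\alpha$ is non-atomic, $p$ is the ranked sequence of atom sizes of $P$. Thus $h$ is a function of $P$. By Lemma A2, the joint law of $(\tilde P,\boldsymbol X)$ has density $h$ with respect to the joint law under the Dirichlet prior with parameter $\gamma\alpha$.

The posterior is therefore the law of the Dirichlet process with parameter $\beta=\gamma\alpha+\sum_lN_l\delta_{X_l^*}$, weighted by $h/\mathrm E_\beta[h]$. The weights of this Dirichlet process are those constructed before Lemma A4. Lemmas A3 and A4, applied to the trivial partition, give $\mathrm E_\beta[h]=W(\boldsymbol N)$. Applied to $B_1,\dots,B_n$, they give (11).

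Conjugacy of the Dirichlet process gives

$$\mathrm E_\beta[h\,P(B)]=\frac1{\theta+N}\int_B\mathrm E_{\beta+\delta_x}[h]\,\beta(dx).$$

The integrand equals $W(\boldsymbol N_l^+)$ at $x=X_l^*$ and $W(\boldsymbol N^+)$ elsewhere, which proves (12). The bounds hold because $Q_m^{\boldsymbol X}$ and $W_m$ are averages of $h_m$, and their sums are averages of $h$. □

*Proof (of Proposition 5).* Lemmas A2–A4 use only (H) and the admissibility of $\omega$. The derivations of (4), (5), (11) and (12) therefore apply unchanged, and Lemma A3 gives the bound.

For the example, let $Z$ have characteristic function $\varphi$, and let $U$ be $\gamma$ times the law of $1-iZ$. On the support of $U$ we have $|\zeta|\ge1$ and $|y|^2=1-|\zeta|^{-2}$. Hence

$$\sum_r(1+r)^s|b_r|\le\int\sum_r(1+r)^se^{-r/(2|\zeta|^2)}\,dU\le C\int|\zeta|^{2s+2}\,dU<\infty.$$

The other conditions for admissibility hold because $s>1$. □

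*Proof (of Corollary 6).* Apply Lemma A4 to the trivial partition and the empty sample. For $p\sim\mathrm{PD}(\theta)$ it gives

$$\mathrm E[h_m(p)]=d_m(a)\sum_{q=0}^m(-1)^q\binom mq,$$

which is $1$ for $m=0$ and $0$ otherwise. So $h^{[M]}=\sum_{m\le M}h_m$ has mean one.

By Lemma A3 and $\inf_p h(p)>0$,

$$\sup_p\Big|\frac{h^{[M]}(p)}{h(p)}-1\Big|\le K'\sum_{m>M}e^{-\omega(m)}.$$

The right side is less than one for $M\ge M_0$, and then $h^{[M]}>0$.

Weight the law of $(p,(Y_i))$ in Lemma A2 by $h^{[M]}(p)$. This defines a random probability measure, whose finite-dimensional densities are the stated ones by Lemma A4. Taking $\alpha$ non-atomic realizes every $\boldsymbol\alpha$ with $|\boldsymbol\alpha|=a$, so these densities form an additive family. The density with respect to the law of $\tilde P$ is a conditional expectation of $h^{[M]}/h$, and so it satisfies the same bound. □
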